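\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\tbar}{\bar{t}}
\DeclareMathOperator{\dist}{dist}

\title{A Path-Length Proof of the Newton-Kantorovich Theorem in Quasi-Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Pinta's Kantorovich-type theorem for equations on
quasi-metric spaces, after correcting one sign in its statement. The majorant
function is evaluated at the distance that the iterates have travelled, and a
single induction shows that this distance stays bounded. No majorizing sequence
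has to be constructed or shown to converge. The majorant needs neither convexity
nor a second derivative, and the result therefore also covers exponents
$1<\gamma<2$, for which the original assumptions cannot be met.
\end{abstract}

\section{Introduction}
Root finding problems arise on many spaces that have a distance but no linear
structure. Motivated by models in phylogenetics, Pinta~\cite{Pin} introduced a
Newton-type method for functions from a quasi-metric space to $\bbR^n$. The main
result of that work, \cite[Theorem~5.6]{Pin}, gives conditions under which the
iterates are Cauchy and their residuals vanish in the limit. The existence of a
root is not among these conditions.

Theorems of this kind go back to Kantorovich~\cite{Kan}. In~\cite{Ort}, Ortega
gave a brief proof of the classical result by comparing the iterates with those
of Newton's method for a scalar majorant $f$. Argyros and Ren~\cite{AR} used a
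telescoping majorizing series. Ferreira and Svaiter~\cite{FS1,FS2} organized the
comparison around the sets of points that lie within distance $t$ of the
starting point and have residual at most $f(t)$. The proof in~\cite{Pin}, which
is the only one we know of for the quasi-metric theorem, has this last form. It
first uses Taylor's theorem to show that the scalar Newton iterates $t_k$
converge to the root $\tbar$ of $f$. It then places the $k$th iterate in the set
belonging to $t_k$, and finally transfers convergence from one sequence to the
other.

Our proof has no scalar iteration. We bound the $k$th residual by $f(\ell_k)$,
where $\ell_k$ is the total length of the first $k$ steps. Since $f$ decreases,
a step shorter than the one predicted by $f$ only makes this bound easier to
maintain. The induction gives $\ell_k<\tbar$, and both conclusions follow from
the finiteness of the length. The estimate for a single step is the familiar one
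of~\cite[Lemma~7]{FS1} and~\cite{Pin}. Deducing convergence from the finite
length of an orbit is also an old idea, associated with Caristi's
condition~\cite{Car} and Pt\'ak's nondiscrete induction~\cite{Pta}. What we add
is the use of $\ell_k$ as the argument of $f$. We also keep track of the order of
the arguments of the distance, which the proof in~\cite{Pin} interchanges
without comment.

One correction to the statement is unavoidable. In~\cite{Pin} the linearization
error is printed as $F(x)-F(y)-H(x,y)$, whereas the iteration, the proof, and the
Euclidean model $H(x,y)=F'(x)(y-x)$ used there all call for $F(y)-F(x)-H(x,y)$.
We use the latter. Example~\ref{ex:sign} shows that the theorem is false with the
printed sign.

The rest of this section fixes the terminology, and the second section recalls
the maps that serve as invertible derivatives. The third section states and
proves the theorem. The fourth contains two examples, which the proof does not
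use, and the last discusses limitations.

\subsection{Definitions and Basic Properties}
\begin{definition}
A \emph{quasi-metric space} is a set $\bbM$ with a function
$\dist:\bbM\times\bbM\to[0,\infty)$ such that $\dist(x,y)=0$ exactly when $x=y$,
and $\dist(x,z)\le\dist(x,y)+\dist(y,z)$ for all $x,y,z$. A sequence $\{x^k\}$ is
\emph{Cauchy} if for each $\varepsilon>0$ there is an $N$ such that
$\dist(x^j,x^k)<\varepsilon$ whenever $j,k>N$.
\end{definition}

\begin{remark}\label{rem:cauchy}
Both $j<k$ and $j>k$ are allowed here. By the triangle inequality, a sequence is
Cauchy if the two series $\sum_k\dist(x^k,x^{k+1})$ and
$\sum_k\dist(x^{k+1},x^k)$ converge.
\end{remark}

\section{Algebraic Constructs}
From now on $\bbM$ is a quasi-metric space and $n\ge1$. The two notions below are
taken from~\cite[Definitions~2.2, 5.1 and~5.4]{Pin}.

\begin{definition}
A map $H:\bbM\times\bbM\to\bbR^n$ with $H(x,x)=0$ for all $x$ is \emph{strongly
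inversely compatible} if there are a map $H^-:\bbM\times\bbR^n\to\bbM$ and a
number $m$ such that, for all $x,y\in\bbM$ and $v,w\in\bbR^n$,
\begin{gather}
H^-(x,0)=x,\qquad H(x,H^-(x,v))=v,\label{eq:inv}\\
\dist(H^-(x,v),H^-(y,w))\le m\|v-w-H(x,y)\|.\label{eq:comp}
\end{gather}
The infimum of these $m$ is written $|||H^-|||$.
\end{definition}

The further requirement in~\cite{Pin}, that $H^-(x,v)=x$ only for $v=0$, follows
from~\eqref{eq:inv}.

\begin{lemma}\label{lem:alg}
If $H$ is strongly inversely compatible, then $H^-(x,H(x,y))=y$ and
$H(y,x)=-H(x,y)$ for all $x,y\in\bbM$.
\end{lemma}
\begin{proof}
The right side of~\eqref{eq:comp} vanishes for $(v,w)=(H(x,y),0)$ and for
$(v,w)=(0,-H(x,y))$. Hence $H^-(x,H(x,y))=y$ and $x=H^-(y,-H(x,y))$. Apply
$H(y,\cdot)$ to the second identity.
\end{proof}

\begin{definition}
Let $x^0\in U\subseteq\bbM$, let $\{H_x\}_{x\in U}$ be a family of strongly
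inversely compatible maps, and write $H_0=H_{x^0}$. The family is
\emph{h-smooth at $x^0$} if there are $\kappa,\alpha>0$ such that, for all
$x\in U$ and $y,z\in\bbM$,
\begin{equation}\label{eq:hsmooth}
\dist(H_x^-(x,H_0(z,y)),x)\le(1+\kappa\dist(x,x^0)^\alpha)\dist(y,z).
\end{equation}
\end{definition}

\section{The Kantorovich-type Theorem}
Below, $H_x$ stands for the selection of the Newton differential that is denoted
by $H_F(x)$ in~\cite{Pin}. We use the convention $0^0=1$.

\begin{theorem}[Kantorovich-type Theorem]\label{thm:main}
Let $F:U\subseteq\bbM\to\bbR^n$, and let $\{H_x\}_{x\in U}$ be h-smooth at
$x^0\in U$. Let $L,B,M^*>0$ and $\gamma\in[1,2]$ satisfy
\begin{align}
\dist(x,H_x^-(x,H_0(z,y)))&\le(1+L\dist(x,x^0)^{\gamma-1})\dist(y,z),
\label{eq:step}\\
\dist(y,z)&\le B\|H_0(y,z)\|\label{eq:B}
\end{align}
for all $x\in U$ and $y,z\in\bbM$, and
\begin{equation}\label{eq:rem}
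\|F(y)-F(x)-H_x(x,y)\|\le\frac L2\dist(x,y)^\gamma
\end{equation}
for all $x,y\in U$. Suppose that $|||H_x^-|||\le M^*$ and $H_x^-(x,-F(x))\in U$
for all $x\in U$, and put $\eta=\dist(x^0,H_0^-(x^0,F(x^0)))$.

Let $\tbar>0$, and let $f:[0,\tbar]\to\bbR$ be differentiable on $[0,\tbar)$.
Suppose that for every $t\in[0,\tbar)$, with $\tau(t)=-f(t)/f'(t)$,
\begin{enumerate}[(a)]
\item $f(t+\tau(t))$ is defined and $\frac{LB}2\tau(t)^\gamma\le f(t+\tau(t))$,
\item $f(0)=\eta$, $f(t)>0$, and $f(\tbar)=0$,
\item $-(1+Lt^{\gamma-1})^{-1}\le f'(t)<0$.
\end{enumerate}
Then the sequence $x^{k+1}=H_{x^k}^-(x^k,-F(x^k))$ is Cauchy and $F(x^k)\to0$.
Moreover, $\sum_k\dist(x^k,x^{k+1})\le\tbar$.
\end{theorem}

\begin{proof}
We begin with the length of one step. Put $p(v)=H_0^-(x^0,v)$ and
$\rho(v)=\dist(x^0,p(v))$. By~\eqref{eq:inv} and~\eqref{eq:B},
$\rho(v)\le B\|v\|$. By Lemma~\ref{lem:alg}, $p$ maps onto $\bbM$ and
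$H_0(p(v),x^0)=-v$. Thus~\eqref{eq:step} with $(y,z)=(x^0,p(v))$ reads
\begin{equation}\label{eq:one}
\dist(x,H_x^-(x,-v))\le(1+L\dist(x,x^0)^{\gamma-1})\rho(v).
\end{equation}
In this bound we may replace $\dist(x,x^0)$ by $\dist(x^0,x)$. For $\gamma=1$
nothing changes. For $\gamma>1$, use~\eqref{eq:hsmooth} with $x=y=x^0$ and
$z=p(-v)$, and then~\eqref{eq:one} with $x=x^0$, to get
\[
\dist(p(v),x^0)\le\rho(-v)\le\rho(v)=\dist(x^0,p(v)).
\]
This suffices, since $p$ is onto.

Now let $s_k=\dist(x^k,x^{k+1})$ and $\ell_k=\sum_{j<k}s_j$. Since
$\dist(x^0,x^k)\le\ell_k$ and $H_{x^k}(x^k,x^{k+1})=-F(x^k)$, the
bounds~\eqref{eq:one} and~\eqref{eq:rem} give
\begin{equation}\label{eq:two}
s_k\le(1+L\ell_k^{\gamma-1})\rho(F(x^k)),\qquad
\|F(x^{k+1})\|\le\frac L2s_k^\gamma.
\end{equation}
We claim that for all $k$
\begin{equation}\label{eq:claim}
\ell_k<\tbar\qquad\text{and}\qquad\rho(F(x^k))\le f(\ell_k).
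\end{equation}
For $k=0$ this holds by~(b). Assume it for $k$, and let $\tau=\tau(\ell_k)>0$.
Then $s_k\le\tau$ by~\eqref{eq:two} and~(c). By~(a),
$f(\ell_k+\tau)>0=f(\tbar)$, so $\ell_{k+1}\le\ell_k+\tau<\tbar$.
Using~\eqref{eq:two}, (a), and the fact that $f$ decreases, we obtain
\[
\rho(F(x^{k+1}))\le B\|F(x^{k+1})\|\le\frac{LB}2\tau^\gamma
\le f(\ell_k+\tau)\le f(\ell_{k+1}).
\]
This proves~\eqref{eq:claim}.

Hence $\sum_ks_k\le\tbar$. As $\gamma\ge1$, the series $\sum_k\|F(x^k)\|$
converges by~\eqref{eq:two}, and in particular $F(x^k)\to0$.
Finally,~\eqref{eq:comp} for $H_{x^k}$, with $x=y=x^k$, $v=-F(x^k)$ and $w=0$,
gives $\dist(x^{k+1},x^k)\le M^*\|F(x^k)\|$. Both series in
Remark~\ref{rem:cauchy} therefore converge, and $\{x^k\}$ is Cauchy.
\end{proof}

\begin{remark}
Apart from the sign in~\eqref{eq:rem}, every assumption above is an assumption
of~\cite[Theorem~5.6]{Pin}, with the same constants. There, $B$ is the least
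constant in~\eqref{eq:B}. That theorem also requires uniform Newton
differentiability with respect to the whole set-valued differential, and
$f\in\mathcal C^2[0,\tbar]$ with $f''$ Lipschitz and positive on $[0,\tbar)$. We
have used none of these. Under those conditions, $f(t+\tau(t))$ is automatically
defined, because convexity gives $0=f(\tbar)\ge f(t)+f'(t)(\tbar-t)$.
\end{remark}

\begin{remark}
As in~\cite{Pin}, a root is obtained when the sequence has a limit in $U$ at
which $F$ is continuous.
\end{remark}

\section{Two Examples}
The first example shows what is gained by dropping the second derivative of $f$.

\begin{example}\label{ex:holder}
Suppose that $f\in\mathcal C^2[0,\tbar]$ satisfies (a)--(c). Taylor's formula
gives $f(t+\tau(t))=\frac12f''(\xi)\tau(t)^2$ for some $\xi\in[0,\tbar]$, so (a)
implies $LB\,\tau(t)^{\gamma-2}\le\max f''$. Since $0<\tau(t)\le\tbar-t$, letting
$t\to\tbar$ forces $\gamma=2$. The assumptions of~\cite[Theorem~5.6]{Pin} can
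therefore hold for no other exponent.

Theorem~\ref{thm:main} admits a majorant for each $\gamma\in(1,2]$. Take
$\tbar=2\gamma\eta$ and $f(t)=\eta(1-t/\tbar)^\gamma$. Then $-\frac12\le f'(t)<0$,
$\tau(t)=(\tbar-t)/\gamma$, and
$f(t+\tau(t))=\eta\,((\gamma-1)\tau(t)/\tbar)^\gamma$. Conditions (a)--(c) hold
whenever $\eta>0$ is small enough that
\[
L(2\gamma\eta)^{\gamma-1}\le1\qquad\text{and}\qquad
LB\eta^{\gamma-1}\le2\Bigl(\frac{\gamma-1}{2\gamma}\Bigr)^\gamma.
\]
\end{example}

The second example shows that the sign has to be corrected.

\begin{example}\label{ex:sign}
Let $\bbM=\bbR$ with the usual distance, $U=[2,\infty)$, $x^0=2$, and
$F(x)=x^2/2-1$. With $T(x)=\max\{x,2\}$, define
\[
H_x(y,z)=T(x)(y-z),\qquad H_x^-(y,v)=y-v/T(x).
\]
Then~\eqref{eq:inv} holds, and~\eqref{eq:comp} holds with $m=1/2$. The left sides
of~\eqref{eq:hsmooth} and~\eqref{eq:step} equal $2|y-z|/T(x)\le|y-z|$. For
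$x,y\in U$, the linearization error as printed in~\cite{Pin} is
\[
|F(x)-F(y)-H_x(x,y)|=\tfrac12|x-y|^2.
\]
We may thus take $L=1$, $\gamma=2$, and $B=M^*=\eta=1/2$. The function
$f(t)=(1-t)^2/2$ on $[0,1]$ has $f''=1$, and it satisfies (a)--(c) because
$f(t+\tau(t))=\tau(t)^2/2$ and $(1-t)(1+t)\le1$. However,
\[
H_x^-(x,-F(x))=x+\frac x2-\frac1x\ge x+\frac12\qquad\text{for all }x\in U.
\]
So all the printed assumptions hold, while $x^k\to\infty$ and $F(x^k)\to\infty$.
\end{example}

\begin{remark}
One could instead keep the printed linearization error and reverse the sign in
the iteration, taking $x^{k+1}=H_{x^k}^-(x^k,F(x^k))$. That version
of~\cite[Theorem~5.6]{Pin} follows from Theorem~\ref{thm:main} applied to $-F$.
The value of $\eta$ does not change: $\gamma=2$ by Example~\ref{ex:holder}, and
the inequality $\rho(-v)\le\rho(v)$, valid for all $v$, shows that $\rho$ is even.
\end{remark}

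\section{Conclusions and Limitations}
The Kantorovich-type theorem on quasi-metric spaces follows from the two
estimates~\eqref{eq:two} and the induction~\eqref{eq:claim}. The convergence of
Newton's method for the majorant plays no role. The comparison with a majorizing
sequence does have a by-product that our argument does not give, namely a priori
error bounds of the form $\tbar-t_k$. Such bounds are not part
of~\cite[Theorem~5.6]{Pin}, but the scalar iteration remains useful when they are
wanted.

\end{document}
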